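# Exact Convergence Rates of Matrix Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence rate of Stochastic Mirror Descent (SMD) on linear interpolation problems with Schatten-$p$ mirrors, $1<p<2$, a case left open by Akhtiamov, Ghane, Pooladzandi and Hassibi. Almost surely, the error either decays exponentially or has exact order $t^{-1/(2-p)}$. For almost every initialization, the first case occurs if and only if some matrix of full rank interpolates the data. For a prescribed initialization, a transversality condition at the limit gives an explicit exponential rate, even when the limit is singular. Without any such condition, the mean squared error is $O(t^{-2/(2-p)})$, and this order is attained. For general mirrors, we replace the bounded Hessian assumption by an inequality anchored at the limit and restricted to one subspace.

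**Index Terms:** Stochastic Mirror Descent, Convergence Rate, Implicit Bias, Schatten Norm, Matrix Completion

## I. Introduction

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. For stochastic mirror descent on a linear model, this implicit bias is known exactly. Given a mirror $\psi$, a step size $\eta$ and batch losses $\mathcal L_t$, the iterates $W_t\in\mathbb R^{d\times k}$ of

$$\nabla\psi(W_t)=\nabla\psi(W_{t-1})-\eta\nabla\mathcal L_t(W_{t-1})\tag{1}$$

approach the interpolator closest to the initialization in Bregman divergence:

$$W_*=\arg\min\{D_\psi(W,W_0):\mathcal A(W)=b\}.\tag{2}$$

To favor matrices of nearly low rank, one takes $p$ close to $1$ in the Schatten mirror

$$\psi(W)=\sum_i\sigma_i(W)^p+\nu\|W\|_F^2,\qquad 1<p<2,\quad \nu\ge0.\tag{3}$$

This mirror has infinite curvature at every rank-deficient matrix, which obstructs the usual analysis of the rate.

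The limit (2) and convergence to it were established for vector parameters in [2], [3], and an exponential rate in [4]. Akhtiamov, Ghane, Pooladzandi and Hassibi [1] treated matrix parameters. Their exponential rate requires a bounded Hessian on a whole Bregman ball, so for (3) that ball must contain no singular matrix. They pose the relaxation of this assumption as an open problem.

The closest other result is due to Schöpfer and Lorenz [5], for Kaczmarz-type steps with strongly convex mirrors. They bound the expected divergence by $O(1/t)$ in general. They obtain an exponential rate under calmness of the subdifferential at the limit and a regularity condition. For (3), calmness holds at matrices of full rank and fails at all others. Kostic and Salzo [6] analyze exact Bregman projections, rather than constant steps, through the possibly singular Hessian of the conjugate mirror. Azizian et al. [7] relate linear and sublinear rates of Bregman methods for variational inequalities to the local geometry of the mirror.

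We resolve the problem posed in [1]. For every consistent data set and almost every initialization, with smooth losses and a small enough step, the following holds almost surely:

$$\|W_t-W_*\|_F=\begin{cases}O(e^{-ct})&\text{if some interpolator has full rank,}\\ \Theta\big(t^{-1/(2-p)}\big)&\text{otherwise.}\end{cases}$$

We also give results for prescribed initializations, including $W_0=0$. All of them cover the pure Schatten mirror $\nu=0$, which is used in the experiments of [1] but lies outside its theorem.

Several ideas in the proofs have precedents. We pass from an error bound to a rate as in [5]. Ghisi, Gobbino and Haraux [8] proved an alternative between exponential and polynomial decay for deterministic parabolic equations. A separation of fast and slow directions near a degenerate minimizer also underlies [9]. To handle a random order of the constraints, we use a variant of Meshulam's boundedness theorem [10]; see [11], [12] for other extensions of that theorem.

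## II. Notation and Problem Formulation

### A. The problem

Throughout, $dk\ge2$, $\langle U,V\rangle=\mathrm{Tr}(U^TV)$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. *Full rank* means rank $\min(d,k)$. We write $a\asymp b$ if $cb\le a\le Cb$ for positive constants $c,C$.

**Definition 1 (Linear Constraint System).** Nonzero matrices $A_1,\dots,A_m\in\mathbb R^{d\times k}$ define the operator $\mathcal A(W)_i=\langle A_i,W\rangle$. For $b$ in the range of $\mathcal A$, let

$$\mathcal S=\{W:\mathcal A(W)=b\},\qquad\mathcal R=\mathrm{span}(A_1,\dots,A_m).$$

The elements of $\mathcal S$ are the *interpolators*. The $A_i$ may be linearly dependent.

**Example 1 (Matrix Completion).** The measurement matrices are $e_ie_j^T$, with $(i,j)$ ranging over the observed positions.

**Example 2 (Multi-class Linear Classification).** Let $\Xi\in\mathbb R^{n\times d}$ have linearly independent rows $x_1^T,\dots,x_n^T$, and let the rows of $L\in\mathbb R^{n\times k}$ be the labels. The system $\Xi W=L$ has $m=nk$ measurement matrices $x_ie_j^T$.

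### B. Optimization Framework

**Definition 2 (Batch Loss).** At step $t$, a batch $(i_1,\dots,i_B)\in[m]^B$ is drawn, and (1) is applied with

$$\mathcal L_t(W)=\frac1B\sum_{j=1}^B\ell_{i_j}\big(\mathcal A(W)_{i_j}-b_{i_j}\big).$$

The set of indices in this batch is $I_t$. We consider only batches that have positive probability at some step.

### C. Mathematical Preliminaries

**Definition 3 (Bregman Divergence).** We set $D_\psi(U,V)=\psi(U)-\psi(V)-\langle\nabla\psi(V),U-V\rangle$, and

$$D_t=D_\psi(W_*,W_t),\qquad\mathcal B=\{W:D_\psi(W_*,W)\le D_0\}.$$

**Definition 4 (Degenerate Directions).** Let $\mathcal T(W)$ be the tangent space at $W$ to the matrices of the same rank, so that

$$\mathcal T(W)^\perp=\{H:W^TH=0,\ HW^T=0\}.$$

The space of degenerate directions is $\mathcal N(W)=\mathcal R\cap\mathcal T(W)^\perp$.

For $W\in\mathcal S$, the condition $\mathcal N(W)=\{0\}$ says that $\mathcal S$ meets the fixed-rank manifold transversally at $W$. It always holds when $W$ has full rank.

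**Definition 5 (Fast and Slow Runs).** A run of SMD is *fast* if $\|W_t-W_*\|=O(e^{-ct})$ for some $c>0$. It is *slow* if, as $t\to\infty$,

$$\|W_t-W_*\|\asymp t^{-1/(2-p)}\qquad\text{and}\qquad D_t\asymp t^{-p/(2-p)}.$$

The constants may depend on the run.

## III. Main Results and Applications

The last of the following assumptions is needed only to show that slow runs occur.

**Assumptions 1.**

1. The mirror $\psi$ is differentiable and strongly convex on every ball, and $\psi(W)/\|W\|\to\infty$ as $\|W\|\to\infty$.
2. Each $\ell_i$ is differentiable and $\mu$-strongly convex, with minimum $\ell_i(0)=0$.
3. Given the earlier batches, each index appears in batch $t$ on average $B/m$ times. The law of the batches does not depend on $W_0$.
4. For every batch, $\psi-\eta\mathcal L_t$ is convex on an open convex set $\mathcal O$, and $\mathcal B\subset\mathcal O$.
5. Each $\ell_i$ is $C^3$, and the convexity in item 4 also holds with some $\eta'>\eta$ in place of $\eta$.

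We regard $\eta$ and $\mathcal O$ as fixed and call $W_0$ *admissible* when $\mathcal B\subset\mathcal O$. Under the step-size condition of [1], $\mathcal O$ is the whole space and every $W_0$ is admissible. In general $\mathcal B$ is compact. Hence, if the $\ell_i'$ are locally Lipschitz, item 4 holds for a large ball and a small $\eta$. The mirror (3) satisfies item 1 for all $\nu\ge0$, by Lemma 2 below.

**Theorem 1 (General Mirrors).** *Under items 1–4, $W_t\to W_*$ almost surely. Suppose also that a subspace $\mathcal T$, with orthogonal projection $P_{\mathcal T}$, and a number $\beta>0$ satisfy*

$$\langle\nabla\psi(W)-\nabla\psi(W_*),W-W_*\rangle\ge\beta\,\big\|P_{\mathcal T}\big(\nabla\psi(W)-\nabla\psi(W_*)\big)\big\|^2\tag{4}$$

*for all $W\in\mathcal B$. Let*

$$\tau=\min\{\|P_{\mathcal T}\mathcal A^*\lambda\|:\lambda\in\mathrm{range}\,\mathcal A,\ \|\lambda\|=1\},$$

*and let $\nu_0$ be a strong convexity modulus of $\psi$ on a ball containing $\mathcal B$. Then*

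$$\frac{\nu_0}2\,\mathbb E\|W_t-W_*\|^2\le\mathbb ED_t\le\Big(1-\frac{\eta\mu\beta\tau^2}{2m}\Big)^tD_0.\tag{5}$$

**Theorem 2 (Rates for Schatten Mirrors).** *Let $\psi$ be given by (3), assume items 1–4, and write $\mathcal N=\mathcal N(W_*)$.*

*(a) If $\mathcal N=\{0\}$, then (5) holds with $\mathcal T=\mathcal T(W_*)$, $\tau>0$ and*

$$\beta=\frac1{4(p\,\sigma_*^{p-2}+2\nu)},$$

*where $\sigma_*$ is the smallest nonzero singular value of $W_*$. The run is almost surely fast.*

*(b) Whatever $\mathcal N$ is, the run is almost surely either fast or slow. There is also a constant $C$ such that, for all $t\ge1$,*

$$\mathbb E\|W_t-W_*\|^2\le Ct^{-2/(2-p)},\qquad\mathbb ED_t\le Ct^{-p/(2-p)}.\tag{6}$$

*(c) Assume item 5 and $\mathcal N\neq\{0\}$. Parametrize the initializations with limit $W_*$ by $\nabla\psi(W_0)-\nabla\psi(W_*)\in\mathcal R$. For Lebesgue-almost every admissible one, the run is almost surely slow.*

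*(d) Assume item 5. Suppose that the $A_i$ are linearly independent and that each has a nonzero coefficient in some element of $\mathcal N$. Suppose that the batches are i.i.d. and that every batch $(i,\dots,i)$ has positive probability. Then the run is almost surely slow for every admissible $W_0\ne W_*$ with limit $W_*$.*

The next theorem replaces the condition on the unknown limit by a condition on the data.

**Theorem 3 (Generic Initialization).** *Let $\psi$ be given by (3), and assume items 1–4.*

*(a) If some interpolator has full rank, then for almost every admissible $W_0$ the limit $W_*$ has full rank and Theorem 2(a) applies.*

*(b) Otherwise, $\mathcal N(W)\neq\{0\}$ for every interpolator $W$. Under item 5, the run is then almost surely slow for almost every admissible $W_0$.*

**Remark 1.** If $\nabla^2\psi$ is bounded near $W_*$, then strong convexity and compactness of $\mathcal B$ give (4) with $\mathcal T=\mathbb R^{d\times k}$. In that case $\tau$ is the smallest nonzero singular value of $\mathcal A$. So Theorem 1 recovers the exponential convergence of [1], without requiring independent measurements.

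**Remark 2.** Whenever the run is almost surely slow, Fatou's lemma shows that both orders in (6) are attained. The first bound in (6) is not a consequence of the second and strong convexity, which give only $t^{-p/(2-p)}$.

**Example 3 (Matrix Completion).** Suppose that $\min(d,k)$ unobserved positions lie in distinct rows and columns. Filling them with a large number gives an interpolator of full rank, so Theorem 3(a) applies whatever the observed values are. For square matrices whose entries are observed independently with a fixed probability less than one, such positions exist with probability tending to one [13]. This is the sampling model of the experiments in [1].

In contrast, if two fully observed rows of a square matrix are proportional, then Theorem 3(b) applies. Thus the Hessian assumption of [1] cannot simply be deleted.

**Example 4 (One-hot Labels).** In Example 2, let the labels be one-hot, with at least $n_0\ge1$ points in each class. Every interpolator satisfies $\sigma_k(W)\ge\sqrt{n_0}/\sigma_1(\Xi)$. So (5) holds for every admissible initialization, with contraction factor at most

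$$1-\frac{\eta\mu\,\sigma_n(\Xi)^2}{8nk\,\big(p\,(\sigma_1(\Xi)^2/n_0)^{1-p/2}+2\nu\big)}.$$

**Example 5 (Centered Labels).** Now let $k,n_0\ge2$, subtract $1/k$ from every label entry, and take $W_0=0$. Right multiplication by $I-\mathbf 1\mathbf 1^T/k$ maps $\mathcal S$ into itself and does not increase $\psi$, so $W_*\mathbf 1=0$. Hence $(x_i-x_j)\mathbf 1^T\in\mathcal N$ whenever points $i$ and $j$ share a class.

Under item 5 and uniform sampling of the $nk$ constraints with replacement, Theorem 2(d) applies. Centering the labels therefore turns exponential convergence into convergence of exact order $t^{-1/(2-p)}$.

## IV. Proofs

By item 1, $\nabla\psi$ is a homeomorphism whose inverse is $F=\nabla\psi^*$, where $\psi^*$ is the convex conjugate [14, §26]. We write

$$Z_t=\nabla\psi(W_t),\quad Z_*=\nabla\psi(W_*),\quad H_t=Z_t-Z_*,$$

$$r_t=\mathcal A(W_t)-b,\qquad\rho_t=\Big(\sum_{i\in I_t}r_{t-1,i}^2\Big)^{1/2}.$$

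The convex function

$$g(H)=\psi^*(Z_*+H)-\psi^*(Z_*)-\langle W_*,H\rangle=D_\psi\big(W_*,F(Z_*+H)\big)\tag{7}$$

satisfies $g(H_t)=D_t$ and $\nabla g(H_t)=W_t-W_*$. Its only minimizer is $0$, so its sublevel sets are compact, and so is $\mathcal B$.

### A. Proof of Convergence and Implicit Bias

**Lemma 1.** *All iterates lie in $\mathcal B$, and*

$$D_{t-1}-D_t\ge\frac{\eta\mu}{2B}\rho_t^2,\qquad\mathbb E[D_{t-1}-D_t\mid\text{earlier batches}]\ge\frac{\eta\mu}{2m}\|r_{t-1}\|^2.\tag{8}$$

*Proof.* Suppose that $W=W_{t-1}\in\mathcal B$, and put $W(s)=F(Z_{t-1}-s\nabla\mathcal L_t(W))$ for $0\le s\le\eta$. Expanding the divergences verifies the identity of [3] and [1, Lemma 2]:

$$D_\psi(W_*,W)-D_\psi(W_*,W(s))=sD_{\mathcal L_t}(W_*,W)+D_{\psi-s\mathcal L_t}(W(s),W)+s\mathcal L_t(W(s)).$$

If $W(s)\in\mathcal O$, all three terms on the right are nonnegative, so $W(s)\in\mathcal B$. The set of such $s$ is therefore both open and closed. It contains $0$, so it contains $\eta$.

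Thus $D_{t-1}-D_t\ge\eta D_{\mathcal L_t}(W_*,W_{t-1})$. Items 2 and 3 now give (8). ∎

The optimality conditions for (2) characterize $W_*$ as the only interpolator with $Z_*-Z_0\in\mathcal R$. Every update of $Z_t$ lies in $\mathcal R$, so $H_t\in\mathcal R$ for all $t$.

By (8), $\sum_t\mathbb E\|r_t\|^2<\infty$, and hence $r_t\to0$ almost surely. Each cluster point of the bounded sequence $W_t$ then satisfies the optimality conditions. This proves that $W_t\to W_*$.

### B. Exponential Rate

*Proof of (5).* Write $H_t=\mathcal A^*\lambda$ with $\lambda\in\mathrm{range}\,\mathcal A$, and let $E=\langle H_t,W_t-W_*\rangle=\lambda^Tr_t$. By (4),

$$\beta\tau^2\|\lambda\|^2\le E\le\|\lambda\|\,\|r_t\|,$$

so $\beta\tau^2E\le\|r_t\|^2$. Convexity of $g$ gives $D_t\le E$. Inserting these bounds in (8) and iterating gives the second inequality in (5). The first is strong convexity. This completes the proof of Theorem 1. ∎

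From now on, $\psi$ is the mirror (3), $q=p/(p-1)>2$ and $\mathcal T=\mathcal T(W_*)$.

**Lemma 2.** *The mirror (3) satisfies item 1 and has the following properties.*

*(i) The map $F$ is $C^1$, and its derivative $F'$ is locally $(2-p)$-Hölder.*

*(ii) For each $\epsilon>0$, there is a $C^1$ map $G_\epsilon$ on $\mathbb R^{d\times k}$ that equals $\nabla\psi$ at all matrices with no singular value in $(0,\epsilon)$. In particular, $\psi$ is $C^2$ near every matrix of full rank.*

*(iii) If $W_*\ne0$, then (4) holds for all $W$, with $\beta$ as in Theorem 2(a).*

*(iv) If $Y\in\mathcal T^\perp$, then $F(Z_*+Y)=W_*+F(Y)$. On bounded sets, $\|F(Y)\|\asymp\|Y\|^{q-1}$ and $\langle Y,F(Y)\rangle\asymp\|Y\|^q$.*

*(v) The positive semidefinite operator $J=F'(Z_*)$ has kernel $\mathcal T^\perp$.*

*Proof.* Put $h(s)=|s|^p+\nu s^2$, $f=(h')^{-1}$ and $\widehat W=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$. Then $\psi(W)=\frac12\mathrm{Tr}\,h(\widehat W)$. Trace functions inherit differentiability and convexity from the scalar function. Since $h$ is superlinear and strongly convex on bounded intervals, item 1 follows.

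The maps $\nabla\psi$ and $F$ apply $h'$ and $f$ to the singular values. As $f$ is odd, $\widehat{F(Z)}=f(\widehat Z)$.

For symmetric matrices $S,S'$ with orthonormal eigenpairs $(\xi_i,u_i)$ and $(\zeta_j,v_j)$, we have

$$u_i^T(S-S')v_j=(\xi_i-\zeta_j)\,u_i^Tv_j.\tag{9}$$

Let $f[\xi,\zeta]=\int_0^1f'(\zeta+s(\xi-\zeta))\,ds$ denote the divided difference.

(i) The formula

$$f'=\frac{|f|^{2-p}}{p(p-1)+2\nu|f|^{2-p}}$$

shows that $f$ is $C^1$ with a locally $(2-p)$-Hölder derivative. By the Daleckii–Krein formula [15, Thm. V.3.3], the map $S\mapsto f(S)$ is differentiable. Its derivative is the restriction to symmetric matrices of the self-adjoint operator with eigenvectors $u_iu_{i'}^T$ and eigenvalues $f[\xi_i,\xi_{i'}]$.

Between the orthonormal bases $(u_iu_{i'}^T)$ and $(v_jv_{j'}^T)$, the difference of these operators at $S$ and $S'$ has entries

$$\big(f[\xi_i,\xi_{i'}]-f[\zeta_j,\zeta_{j'}]\big)(u_i^Tv_j)(u_{i'}^Tv_{j'}).$$

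By (9), $|\xi_i-\zeta_j|^{2-p}|u_i^Tv_j|\le\|S-S'\|^{2-p}$. So on bounded sets every entry is $O(\|S-S'\|^{2-p})$.

(ii) Apply the argument for (i) to a smooth odd function that agrees with $h'$ outside $(-\epsilon,\epsilon)$.

(iii) The function $f$ is odd, increasing, and convex on $[0,\infty)$. Let $\zeta>0$. Then $f[\xi,\zeta]\ge f(\zeta)/\zeta$ if $\xi\ge0$ or $\xi\le-\zeta$, and $f[\xi,\zeta]\ge f(\zeta)/(2\zeta)$ if $-\zeta<\xi<0$. Moreover, $f(\zeta)/\zeta\ge\sigma_*/h'(\sigma_*)=4\beta$ for $\zeta\ge h'(\sigma_*)$.

Take $H=\nabla\psi(W)-Z_*$, $S'=\widehat Z_*$ and $S=S'+\widehat H$. Then $f[\xi_i,\zeta_j]\ge2\beta$ whenever $\zeta_j\ne0$. Expand in both eigenbases, as in the standard proof of Klein's inequality. Applying (9) to $S,S'$ and to $f(S),f(S')$ gives

$$2\langle H,W-W_*\rangle=\sum_{i,j}f[\xi_i,\zeta_j]\,(u_i^T\widehat Hv_j)^2\ge2\beta\sum_{j:\,\zeta_j\ne0}\|\widehat Hv_j\|^2.$$

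The last sum equals $\|P_UH\|^2+\|HP_V\|^2$, where $P_U$ and $P_V$ project onto the column and row spaces of $W_*$. It is at least $\|P_UH\|^2+\|(I-P_U)HP_V\|^2=\|P_{\mathcal T}H\|^2$.

(iv) The matrices $Z_*$ and $Y$ have orthogonal column spaces and orthogonal row spaces, which gives the identity. The estimates follow from $f(s)\asymp s^{q-1}$ on bounded subsets of $[0,\infty)$.

(v) By (iv), $J$ vanishes on $\mathcal T^\perp$. If $W_*=0$, this is the whole space. Otherwise, letting $H\to0$ along rays in (iii) gives $\langle H,JH\rangle\ge\beta\|P_{\mathcal T}H\|^2$. ∎

*Proof of Theorem 2(a).* The condition $\mathcal N=\{0\}$ is equivalent to $\tau>0$, and it forces $W_*\ne0$. So Lemma 2(iii) and Theorem 1 apply. Markov's inequality and the Borel–Cantelli lemma show that the run is almost surely fast. ∎

### C. Polynomial Rate

In this subsection, the positive constants $c,C$ may change from line to line. They depend on the problem and on $W_0$, but not on time or on the batch sequence.

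We split each $H\in\mathcal R$ as $H=X+Y$, with $Y\in\mathcal N$ and $X\perp\mathcal N$. In particular, $H_t=X_t+Y_t$. By Lemma 2(v), $JY=0$ and $\langle X,JX\rangle\asymp\|X\|^2$.

**Lemma 3.** *On bounded subsets of $\mathcal R$,*

$$\nabla g(H)=JX+F(Y)+O(\|H\|^{2-p}\|X\|),\tag{10}$$

$$g(H)\asymp\|X\|^2+\|Y\|^q,\qquad\|\nabla g(H)\|\asymp\|\mathcal A(\nabla g(H))\|\asymp\|X\|+\|Y\|^{q-1}.\tag{11}$$

*Proof.* Lemma 2(iv) gives $\nabla g(Y)=F(Y)$. Integrating $F'$ from $Z_*+Y$ to $Z_*+H$ and using Lemma 2(i) proves (10).

For nonzero $H\in\mathcal R$ we have $\langle H,\nabla g(H)\rangle\ge g(H)>0$, so every quantity in (11) is positive. By compactness, it suffices to prove (11) for small $H$.

Taylor expansion at $Y$ gives

$$g(H)=g(Y)+\langle F(Y),X\rangle+\tfrac12\langle X,JX\rangle+o(\|X\|^2).$$

Here $g(Y)=\int_0^1\langle F(sY),Y\rangle\,ds\asymp\|Y\|^q$. The cross term is at most $C\|Y\|^{q/2-1}(\|Y\|^q+\|X\|^2)$ in absolute value, which is negligible because $q>2$. This proves the first estimate.

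The upper bounds in the second estimate follow from (10). For the lower bounds, let $\Gamma=\|P_{\mathcal R}\nabla g(H)\|\asymp\|\mathcal A(\nabla g(H))\|$. Pairing (10) with $X$ and with $Y$ gives

$$\Gamma\ge c\|X\|-C\|Y\|^{q-1},\qquad\Gamma\ge c\|Y\|^{q-1}-o(\|X\|).$$

Adding a large fixed multiple of the second inequality to the first finishes the proof. ∎

Since $q-1=q/p$ and $2/p>1$, Lemma 3 yields

$$\|W_t-W_*\|\asymp\|r_t\|\asymp\|X_t\|+D_t^{1/p}.\tag{12}$$

**Lemma 4.** *We have $\|H_t-H_{t-1}\|\le C\rho_t$ and $D_{t-1}-D_t\asymp\rho_t^2$.*

*Proof.* We first show that $|\ell_i'(s)|\le C|s|$ for bounded $s$.

Matrices of full rank are dense in every affine hyperplane. Indeed, if $\min(d,k)\ge2$, a maximal minor is an irreducible polynomial of degree at least two, so it cannot vanish on a hyperplane. If $\min(d,k)=1$, only the zero matrix is rank-deficient.

Choose $W\in\mathcal O$ of full rank with $\langle A_i,W\rangle=b_i$, and a batch containing $i$. For small $s$, item 4 and Lemma 2(ii) give

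$$\tfrac\eta B\,\ell_i(s\|A_i\|^2)\le\eta D_{\mathcal L_t}(W+sA_i,W)\le D_\psi(W+sA_i,W)\le Cs^2.$$

By convexity, $|s\ell_i'(s)|\le\ell_i(2s)$. This proves the claim near zero, and continuity extends it to bounded $s$.

The bound on $H_t-H_{t-1}$ follows at once. Convexity of $g$ gives

$$D_{t-1}-D_t\le\eta\langle\nabla\mathcal L_t(W_{t-1}),W_{t-1}-W_*\rangle\le C\rho_t^2,$$

and the reverse bound is (8). ∎

Divide time into the windows $(jm,(j+1)m]$, $j\ge0$. Call a window *complete* if its batches together contain every index. Let $N(s,t)$ be the number of complete windows contained in $(s,t]$.

**Lemma 5.** *If $(s,s+m]$ is a complete window, then $D_s-D_{s+m}\ge c\|r_s\|^2$. Consequently,*

$$D_t\le C\,(1+N(0,t))^{-p/(2-p)}.\tag{13}$$

*Proof.* Every index $i$ belongs to $I_u$ for some $u$ in the window. As $F$ is locally Lipschitz, Lemma 4 gives $|r_{s,i}|\le\rho_u+C\sum_{s<v<u}\rho_v$. Hence

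$$\|r_s\|^2\le C\sum_{s<v\le s+m}\rho_v^2\le C(D_s-D_{s+m}).$$

Put $\gamma=(2-p)/p$. By (12), $D_{s+m}\le D_s-cD_s^{1+\gamma}$. Unless $D_t$ reaches zero, the nondecreasing sequence $D_t^{-\gamma}$ therefore gains at least $\gamma c$ in each complete window. ∎

By (12), it remains to bound $X_t$. The next lemma does this for any order of the batches. It is a variant of Meshulam's theorem [10], and, as in [11], the proof uses induction on the number of constraints.

**Lemma 6.** *Let $a_1,\dots,a_m$ span a Euclidean space, let $P_I$ be the orthogonal projection onto $\mathrm{span}\{a_i:i\in I\}$, and let $0<\vartheta<1$. There are $\theta_0\in(0,1)$ and $C$, depending only on these data, with the following property. If, for $s<u\le t$,*

$$w_u-w_{u-1}\in\mathrm{range}\,P_{I_u},\qquad\|P_{I_u}w_u\|\le\vartheta\|P_{I_u}w_{u-1}\|+\omega,$$

*where $\omega\ge0$, then $\|w_t\|\le\theta_0^{N(s,t)}\|w_s\|+C\omega$.*

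*Proof.* Split $P_{I_u}w_u=z_u+e_u$ inside $\mathrm{range}\,P_{I_u}$, with $\|z_u\|\le\vartheta\|P_{I_u}w_{u-1}\|$ and $\|e_u\|\le\omega$. Choose a linear map of this range into itself, of norm at most $\vartheta$, that sends $P_{I_u}w_{u-1}$ to $z_u$. Extend it by the identity on the orthogonal complement, and call the result $T_u$. Then

$$w_u=T_uw_{u-1}+e_u,\qquad\|T_uw\|^2\le\|w\|^2-(1-\vartheta^2)\|P_{I_u}w\|^2\ \text{ for all }w.$$

For every $I\supset I_u$, the map $T_u$ preserves $\mathrm{range}\,P_I$ and fixes its orthogonal complement pointwise.

*Step 1: contraction.* Consider consecutive maps $T_u$ whose index sets have union $I$. We claim that their product has norm at most some uniform $\theta_0<1$ on $\mathrm{range}\,P_I$.

Apply the maps in turn to a unit vector $w$ in this range, and let $\epsilon^2$ be the total loss of squared norm. Let $w'$ be the vector just before step $u$, and let $K$ be the union of the preceding index sets. Then $\|P_{I_u}w'\|\le C\epsilon$ and $\|w'-w\|\le2\|P_Kw\|$. Therefore

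$$\|P_{K\cup I_u}w\|\le C\big(\|P_Kw\|+\|P_{I_u}w\|\big)\le C\big(\|P_Kw\|+\epsilon\big).$$

The first inequality compares two seminorms with the same kernel, and only finitely many such pairs occur. The set $K$ starts empty and grows at most $m$ times. Applying the bound at those times gives $1=\|P_Iw\|\le C\epsilon$, which proves the claim.

*Step 2: accumulated error.* We claim that $\|\sum_{u=s'+1}^{t'}T_{t'}\cdots T_{u+1}e_u\|\le C_n\omega$ whenever $(s',t']$ uses at most $n$ indices. This holds with $C_0=0$.

Suppose that the interval uses a set $I$ of $n$ indices. Cut it into consecutive minimal intervals that each use all of $I$, followed by a remainder that uses fewer indices. Without its last step, each piece uses at most $n-1$ indices. The error accumulated over one piece thus lies in $\mathrm{range}\,P_I$ and has norm at most $(C_{n-1}+1)\omega$. By Step 1, each later piece other than the remainder contracts this error by $\theta_0$. We may therefore take

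$$C_n=(C_{n-1}+1)\Big(1+\frac1{1-\theta_0}\Big).$$

Finally, Step 1 gives $\|T_t\cdots T_{s+1}w_s\|\le\theta_0^{N(s,t)}\|w_s\|$. Adding the bound of Step 2 proves the lemma. ∎

**Lemma 7.** *There are $\delta,\alpha>0$ and $\theta\in(0,1)$ such that, for every batch sequence and all $s\le t$ with $D_s\le\delta$,*

$$\|X_t\|\le C\theta^{N(s,t)}\|X_s\|+CD_s^{1/p},\tag{14}$$

$$D_s-D_t\le C\|X_s\|^2+C(t-s)D_s^{1+\alpha}.\tag{15}$$

*Proof.* Let $a_i=J^{1/2}A_i$ and $w_u=J^{1/2}H_u$, so that $\|w_u\|\asymp\|X_u\|$. Put $\epsilon=D_s^{(2-p)/q}$. By (11), $\|H_u\|^{2-p}\le C\epsilon$ for all $u\ge s$. For $u>s$, (10) then gives

$$\omega_u:=\|\nabla g(H_{u-1})-JH_{u-1}\|\le C\epsilon\|w_{u-1}\|+CD_s^{1/p}.\tag{16}$$

With $\Delta=H_u-H_{u-1}$, compare the two expansions

$$D_u-D_{u-1}=\langle\nabla g(H_{u-1}),\Delta\rangle+\tfrac12\langle\Delta,J\Delta\rangle+O(\epsilon\|\Delta\|^2),$$

$$\tfrac12\big(\|w_u\|^2-\|w_{u-1}\|^2\big)=\langle JH_{u-1},\Delta\rangle+\tfrac12\langle\Delta,J\Delta\rangle.$$

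By Lemma 4, the first is at most $-c\rho_u^2$, and the two differ by at most $C\omega_u\rho_u+C\epsilon\rho_u^2$. For small $\delta$, Young's inequality gives

$$\|w_u\|^2-\|w_{u-1}\|^2\le-c\rho_u^2+C\omega_u^2,\tag{17}$$

with constants that remain valid when $\delta$ is decreased.

By (11) and (16), $\omega_u^2\le CD_s^{1+\alpha}$ with $\alpha=\min\{2(2-p)/q,\ (2-p)/p\}$. Summing (17) and using Lemma 4 proves (15).

Next, $\langle a_i,w_{u-1}\rangle=r_{u-1,i}+O(\omega_u)$, so $\|P_{I_u}w_{u-1}\|^2\le C(\rho_u^2+\omega_u^2)$. Since $w_u-w_{u-1}\in\mathrm{range}\,P_{I_u}$, inequality (17) implies

$$\|P_{I_u}w_u\|^2\le(1-c)\|P_{I_u}w_{u-1}\|^2+C\omega_u^2.$$

Lemma 6 and (16) now show that, for $s\le s'\le t'$,

$$\|w_{t'}\|\le\theta_0^{N(s',t')}\|w_{s'}\|+C'\epsilon\max_{s'\le u\le t'}\|w_u\|+CD_s^{1/p}.$$

Decrease $\delta$ so that $C'\epsilon\le(1-\theta_0)/4$. Maximizing over the right endpoint gives

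$$\max_{s'\le u\le t'}\|w_u\|\le2\|w_{s'}\|+CD_s^{1/p}.$$

This proves (14) when $N(s,t)=0$. Substituting it back, with $\theta=(1+\theta_0)/2$, we get

$$\|w_{t'}\|\le\theta\|w_{s'}\|+CD_s^{1/p}\qquad\text{whenever }N(s',t')\ge1.$$

To obtain (14) in general, cut $(s,t]$ into $N(s,t)$ intervals that each contain a complete window, and iterate. ∎

*Proof of (6).* Let $s=\lfloor t/2\rfloor$. By (12)–(14), every batch sequence satisfies

$$\|W_t-W_*\|\le C\theta^{N(s,t)}+CD_s^{1/p}\le C\theta^{N(s,t)}+C(1+N(0,s))^{-1/(2-p)}.\tag{18}$$

When $D_s>\delta$, the first inequality holds simply because $\mathcal B$ is bounded.

By item 3, any given index belongs to the next batch with conditional probability at least $1/m$. So each window is complete with conditional probability at least $m^{-m}$. Successive conditioning gives $\mathbb Ee^{-N(u,v)}\le Ce^{-2c(v-u)}$ for all $u\le v$. By Markov's inequality,

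$$\mathbb P\big(N(u,v)\le c(v-u)-a\big)\le Ce^{-c(v-u)-a}\qquad(a\ge0).\tag{19}$$

Outside an event of exponentially small probability, both counts in (18) are thus at least a constant multiple of $t$. Now (18) and (13) give (6). ∎

### D. Fast and Slow Runs

Call a batch sequence *regular* if, for some $c_0>0$,

$$N(s,t)\ge c_0(t-s)-c_0^{-1}\log(t+2)\qquad\text{for all }0\le s\le t.$$

Apply (19) with $a=2\log(v+2)$ and sum over $u\le v$. The Borel–Cantelli lemma shows that almost every sequence is regular. Once a regular sequence is fixed, constants may depend on it.

*Proof of the alternative in Theorem 2(b).* Fix a regular sequence. The upper bounds required of a slow run follow from (13) and (18).

Fix a large integer $n$, and let $(t_j,t_j+m]$ be the $(jn)$-th complete window. Put $x_j=\|X_{t_j}\|^2$ and $z_j=D_{t_j}$. Since $N(t_j,t_{j+1})=n$, regularity gives $t_j=O(j)$ and $t_{j+1}-t_j=O(\log j)$. By (13), $(t_{j+1}-t_j)z_j^\alpha\to0$.

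If $n$ is large enough, then (12), Lemma 5 and Lemma 7 give, for all large $j$,

$$x_{j+1}\le\tfrac18x_j+Cz_j^{2/p},\qquad cx_j\le z_j-z_{j+1}\le C_1x_j+\tfrac14z_j.\tag{20}$$

Suppose first that $4C_1x_j\ge z_j$ for all large $j$. Then $z_j$ decays geometrically. As $t_j=O(j)$ and $D_t$ is nonincreasing, the run is fast.

Otherwise, $4C_1x_j<z_j$ for arbitrarily large $j$. For such a $j$, (20) gives $z_{j+1}\ge z_j/2>0$. If $j$ is large enough, it also gives

$$4C_1x_{j+1}\le\tfrac18z_j+Cz_j^{2/p}<\tfrac12z_j\le z_{j+1}.$$

By induction, $z_{j+1}\ge z_j/2>0$ for all large $j$. Since $2^{2/p}\le4$, (20) now yields

$$x_{j+1}z_{j+1}^{-2/p}\le\tfrac12\,x_jz_j^{-2/p}+C.$$

Hence $x_j\le Cz_j^{2/p}$. For $t_j\le t\le t_{j+1}$, (14) then gives $\|X_t\|\le Cz_j^{1/p}\le CD_t^{1/p}$.

With $\gamma=(2-p)/p$, Lemma 4 and (12) imply

$$D_t-D_{t+1}\le C\|r_t\|^2\le CD_t^{1+\gamma}$$

for all large $t$. So $D_t^{-\gamma}$ has bounded increments, and $D_t\ge ct^{-p/(2-p)}$. By (12), $\|W_t-W_*\|\ge ct^{-1/(2-p)}$, and the run is slow. ∎

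### E. Lower Bounds

Assume item 5. In view of Theorem 2(b), it remains to rule out fast runs. The iteration reads $H_t=\Phi_t(H_{t-1})$, where

$$\Phi_t:\mathcal R\to\mathcal R,\qquad\Phi_t(H)=H-\eta\nabla\mathcal L_t\big(F(Z_*+H)\big).$$

These finitely many maps fix $0$ and have locally Hölder derivatives. Put $M_t=\Phi_t'(0)$ and $M_{t,s}=M_t\cdots M_{s+1}$.

**Lemma 8.** *The derivative $\Phi_t'(H)$ is invertible whenever $F(Z_*+H)\in\mathcal O$. For every regular batch sequence, the following also hold.*

*(i) The limit $\Pi_s=\lim_{t\to\infty}M_{t,s}$ exists and is the identity on $\mathcal N$.*

*(ii) For all $n\ge1$ and $\epsilon>0$, there is an $s_0$ with the following property. If two orbits $H_t,\tilde H_t$ both have norm at most $ne^{-t/n}$ for all $t$, then*

$$\|\Pi_s(H_s-\tilde H_s)\|\le\epsilon\|H_s-\tilde H_s\|\qquad\text{for all }s\ge s_0.$$

*Proof.* Let $W=F(Z)\in\mathcal O$. If $W$ has full rank, then $\eta'\nabla^2\mathcal L_t(W)\preceq\nabla^2\psi(W)=F'(Z)^{-1}$. By density and continuity,

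$$0\preceq\eta\,F'(Z)^{1/2}\,\nabla^2\mathcal L_t(W)\,F'(Z)^{1/2}\preceq(\eta/\eta')\,\mathrm{Id}\tag{21}$$

throughout $\mathcal O$. So $1$ is not an eigenvalue of $\eta\nabla^2\mathcal L_t(W)F'(Z)$, which proves invertibility.

(i) We have $M_t=\mathrm{Id}-Q_tJ$ with $Q_t=\eta\nabla^2\mathcal L_t(W_*)$, so $M_t$ fixes $\mathcal N$ pointwise. On $w=J^{1/2}H$, it acts as $\mathrm{Id}-J^{1/2}Q_tJ^{1/2}$.

The operator $J^{1/2}Q_tJ^{1/2}$ is a combination, with positive weights, of the operators $\langle a_i,\cdot\rangle a_i$, where $i\in I_t$ and $a_i=J^{1/2}A_i$. By (21), its eigenvalues on $\mathrm{range}\,P_{I_t}$ lie in $(0,1)$. There are finitely many batches, so Lemma 6 applies with $\omega=0$. It gives

$$\|M_{t+1,s}-M_{t,s}\|\le C\|J^{1/2}M_{t,s}\|\le C\theta_0^{N(s,t)}.$$

Sum over $t$, bounding the terms with $t\le2s$ by $C$ and the others by regularity. This shows that $\Pi_s$ exists and that $\sup_t\|M_{t,s}\|\le C(s+1)$.

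(ii) Let $\Delta_t=H_t-\tilde H_t$. Hölder continuity of $\Phi_t'$ gives $\Delta_t=M_t\Delta_{t-1}+e_t$ with $\|e_t\|\le Ce^{-ct}\|\Delta_{t-1}\|$. These constants depend on $n$, but not on the two orbits. Therefore

$$\|\Delta_t-M_{t,s}\Delta_s\|\le\kappa_s\sup_{u\ge s}\|\Delta_u\|,\qquad\kappa_s=C\sum_{u>s}(u+1)e^{-cu}.$$

Once $\kappa_s\le1/2$, this implies $\sup_{u\ge s}\|\Delta_u\|\le C(s+1)\|\Delta_s\|$. Letting $t\to\infty$ gives $\|\Pi_s\Delta_s\|\le C(s+1)\kappa_s\|\Delta_s\|$, and $(s+1)\kappa_s\to0$. ∎

*Proof of Theorem 2(c).* Fix a regular sequence. Let $\mathcal Z_n$ be the compact set of $H_0\in\mathcal R$ whose orbit satisfies $\|H_t\|\le ne^{-t/n}$ for all $t$. By (11), every fast run starts in some $\mathcal Z_n$.

Apply Lemma 8(ii) with $\epsilon=1/2$ and $s=s_0$, and let $\Psi=\Phi_s\circ\cdots\circ\Phi_1$. Since $\Pi_s$ is the identity on $\mathcal N$, no two distinct points of the compact set $\Psi(\mathcal Z_n)$ differ by an element of $\mathcal N$. As $\mathcal N\ne\{0\}$, Fubini's theorem shows that $\Psi(\mathcal Z_n)$ is null in $\mathcal R$.

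By Lemmas 1 and 8, $\Psi$ is a local $C^1$ diffeomorphism at every admissible $H_0$. So the admissible points of $\mathcal Z_n$ form a null set. Thus, for each regular sequence, the admissible initializations of fast runs form a null set.

It remains to exchange the quantifiers. The map $W_0\mapsto W_*$ has a closed graph, and the inadmissible $W_0$ form a projection of a closed set, hence a $\sigma$-compact set. So the admissible fast runs form a Borel set of pairs consisting of an initialization and a batch sequence. Fubini's theorem completes the proof. ∎

*Proof of Theorem 2(d).* By item 5, $\psi-\eta\mathcal L_t$ is strictly convex on $\mathcal O$, so its gradient is injective there. This gradient sends $W_{t-1}$ to $Z_t$ and $W_*$ to $Z_*$. Hence $H_t\ne0$ for all $t$.

The operator $\Pi_s$ is independent of the first $s$ batches and has the law of $\Pi_0$. Consider the subspace

$$\mathcal U=\{H\in\mathcal R:\Pi_0H=0\text{ almost surely}\},$$

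and let $I=\{i:A_i\in\mathcal U\}$. We claim that $\mathcal U=\{0\}$.

Since $\Pi_0=\Pi_1M_1$, the subspace $\mathcal U$ is invariant under every possible value of $M_1$. For the batch $(i,\dots,i)$,

$$M_1H-H=-\eta\,\ell_i''(0)\,\langle A_i,JH\rangle A_i.$$

So the map $H\mapsto\mathcal A(JH)$ sends $\mathcal U$ into the space of vectors supported on $I$. It is injective on $\mathcal U$: if $\mathcal A(JH)=0$, then $\langle H,JH\rangle=0$, so $H\in\mathcal N$ and $H=\Pi_0H=0$. Since $\dim\mathcal U\ge|I|$, it is a bijection onto that space.

If $i\in I$, there is therefore an $H$ for which $\mathcal A(JH)$ is the $i$-th coordinate vector. Every $\mathcal A^*\lambda\in\mathcal N$ then satisfies $\lambda_i=\langle\mathcal A^*\lambda,JH\rangle=0$, contrary to the hypothesis. So $I$ is empty, and $\mathcal U=\{0\}$.

It follows that some $c>0$ satisfies $\mathbb P(\|\Pi_0H\|\ge c)\ge c$ for all unit $H\in\mathcal R$. Otherwise, a limit point of counterexamples with $c\to0$ would be a unit vector in $\mathcal U$. Hence the event

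$$E_s=\{\|\Pi_sH_s\|\ge c\|H_s\|\}$$

has conditional probability at least $c$ given the first $s$ batches.

Let $G$ be the event that the run is fast. Lemma 8(ii) with $\tilde H_t=0$ shows that, almost surely on $G$, only finitely many $E_s$ occur. So $\mathbb P(G\cap E_s)\to0$. Choose events $G_s$, determined by the first $s$ batches, with $\mathbb P(G\triangle G_s)\to0$. Then

$$\mathbb P(G\cap E_s)\ge c\,\mathbb P(G_s)-\mathbb P(G\triangle G_s)\longrightarrow c\,\mathbb P(G).$$

Hence $\mathbb P(G)=0$. ∎

### F. Generic Initialization

*Proof of Theorem 3.* (a) The rank-deficient interpolators form a proper algebraic subset $\mathcal S_0$ of $\mathcal S$. So $\mathcal S_0\times\mathcal R$ is null in the $dk$-dimensional space $\mathcal S\times\mathcal R$.

Suppose that $W_*\in\mathcal S_0$. By Lemma 2(ii), $W_0=F(G_{1/n}(W_*)+H_0)$ for some $n$, with $H_0\in\mathcal R$. Each map $(W,H)\mapsto F(G_{1/n}(W)+H)$ is $C^1$ between spaces of equal dimension, so it sends null sets to null sets. The initializations with $W_*\in\mathcal S_0$ therefore form a null set.

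(b) We use a classical observation on spaces of matrices of bounded rank; cf. [16]. Let $r<\min(d,k)$ be the largest rank on $\mathcal S$, and let $W\in\mathcal S$ have rank $r$. Choose unit vectors $u\in\ker W^T$ and $v\in\ker W$.

Let $V\in\ker\mathcal A$. In singular bases of $W$ that include $u$ and $v$, one minor of order $r+1$ of $W+sV$ equals

$$s\,\sigma_1(W)\cdots\sigma_r(W)\,u^TVv+O(s^2).$$

This minor vanishes identically, so $u^TVv=0$. Thus $uv^T\in(\ker\mathcal A)^\perp=\mathcal R$, and so $uv^T\in\mathcal N(W)$.

Matrices of rank $r$ are dense in $\mathcal S$. Passing to limits of the unit matrices $uv^T$ shows that $\mathcal N(W)\ne\{0\}$ for every $W\in\mathcal S$.

Theorem 2(c) therefore applies in every coset $Z_0+\mathcal R$ that contains an admissible point. By Fubini's theorem, the exceptional $Z_0$ form a null set. So do the exceptional $W_0=F(Z_0)$, because $F$ is $C^1$. ∎

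## V. Conclusion

With a Schatten mirror and $1<p<2$, SMD almost surely converges either exponentially or at the exact order $t^{-1/(2-p)}$. Transversality at the limit guarantees the first behavior, with an explicit rate. For smooth losses and almost every initialization, the existence of a full-rank interpolator decides which behavior occurs.

The constants in our polynomial bounds come partly from compactness and are not explicit. Their dependence on the dimensions remains to be determined, as does the rate at the nondifferentiable endpoint $p=1$ when the regularity condition of [5] fails.
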